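# THE CYCLE ORDER AT WHICH CURVATURE PROFILES ESCAPE WEISFEILER–LEMAN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A curvature profile labels each edge with its Forman curvature and the number of cycles of each length up to $R$ through it. Refinement with these labels was recently shown to be incomparable with the $k$-dimensional folklore Weisfeiler–Leman test once $R$ is about $k^2/2$, and the least sufficient order was left open. We identify that order $\tau_k$ as the length of a shortest closed walk that traces a graph of treewidth above $k$, and prove that $7.5k\le\tau_k\le 11.25k$ for all large $k$. We also decide every comparison between two tests that each combine a dimension with a cycle order, including unbounded order. The lower bound on $\tau_k$ comes from a result about all graphs: a graph with $m$ edges has pathwidth at most $0.133m+O(1)$. This improves the coefficient $7/48\approx0.1458$ of Gaspers (2026), with a proof that needs no computer assistance.

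## 1 INTRODUCTION

A graph neural network can be made more expressive by refining tuples of vertices, or by reading structural labels computed in advance. Anonymous (2026) compares these options for *curvature profiles*, which record edge cycle counts up to a length $R$. Theorem 5 of that paper shows, for $k\ge2$, that profile-labeled color refinement is incomparable with the folklore Weisfeiler–Leman test $k$-FWL, equivalently coordinate-wise $(k+1)$-WL, for every finite $R\ge\rho_k$. Here
$$\rho_k=(k+2)^2/2\quad(k\text{ even}),\qquad \rho_k=\binom{k+2}{2}\quad(k\text{ odd}).$$

Three questions remain. The first, left open there, is how small the cycle order can be. The second is whether incomparability survives when all cycle lengths are supplied, since the pair that the profile misses in that proof depends on $R$. The third is what happens when tuple refinement also receives a profile.

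**Main contributions.**

- **An exact comparison of dimensions and cycle orders.** Dimension $\ell$ with order $R'$ subsumes dimension $k$ with order $R$ exactly when $k\le\ell$ and $R\le\max\{R',\tau_\ell-1\}$ (Theorem 4). In particular, the incomparability above holds if and only if $\tau_k\le R\le\infty$.
- **The threshold within a factor of $3/2$.** For large $k$, we have $7.5k\le\tau_k\le11.25k$ (Theorem 6).
- **A smaller width bound for all graphs.** Every graph with $m$ edges has pathwidth at most $0.133m+O(1)$ (Theorem 3).

### 1.1 RELATED WORK

**Counting cycles by refinement.** Edge-level substructure counts were introduced into message passing by Bouritsas et al. (2023). The threshold $\rho_k$ comes from an Euler tour of a clique, following Paolino et al. (2024). The test 2-FWL counts cycles exactly up to length seven (Fürer, 2017; Arvind et al., 2020). In general, $k$-FWL determines the number of copies of a pattern exactly when all its homomorphic images have treewidth at most $k$ (Neuen, 2024; Lanzinger & Barceló, 2024), and Zhang et al. (2024) treat rooted counts. These criteria concern tests without a profile. Our separations must also keep all shorter cycle counts uninformative on every edge.

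**Treewidth of homomorphic images.** Curticapean et al. (2017) use expanders to obtain homomorphic images of linear treewidth. A linear threshold with an unspecified constant is therefore implicit in their work together with Neuen's. The spectral bound of Gima et al. (2024), applied to near-Ramanujan 6-regular graphs (Friedman, 2008), gives about $14.8k$. We use the first-moment method of Bollobás (1988) and Kolesnik & Wormald (2014), applied to separations into three parts.

**Width in terms of edges.** Scott & Sorkin (2007) bound treewidth by $13m/75+o(m)$. The best coefficient we know of is $7/48$, obtained for pathwidth by Gaspers (2026) with computer-assisted estimates. He sweeps a threshold through Gaussian vertex labels, building on Gaussian waves (Csóka et al., 2015). We take from his work the sweep, the degree-dependent decay of weights, the use of Slepian's inequality, and the concentration step. Our new ingredient is a labeling of the *edges* in which all correlations at a vertex are controlled by that vertex's degree alone.

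## 2 WARM-UP: PROFILES AND CLOSED WALKS

**From profiles to tests.** Graphs are finite, simple and initially unlabeled. Let $C_r(uv)$ count the simple $r$-cycles through the edge $uv$, and let $d_u$ be the degree of $u$. For $R\in\{2,3,\dots\}\cup\{\infty\}$, the profile is
$$\mathfrak F_R(uv)=\big(4-d_u-d_v,\ (C_r(uv))_{3\le r\le R}\big).$$
Write $\mathsf W(k,R)$ for $k$-FWL run with these edge labels, where $k=1$ means color refinement. Thus $\mathsf W(1,R)$ is the test studied by Anonymous (2026). Refinement already determines degrees, so $\mathsf W(k,2)$ has the power of plain $k$-FWL. We write $\mathsf A\preceq\mathsf B$ if $\mathsf B$ separates every pair of graphs that $\mathsf A$ separates.

**Proposition 1** (One pair for all cycle orders)**.** *Two connected graphs on 18 vertices are separated by 2-FWL but not by $\mathsf W(1,\infty)$.*

To construct them, split the vertices of the cuboctahedron into an equatorial hexagon and a pair of opposite triangles. Attach a leaf to each hexagon vertex in one graph, and to each triangle vertex in the other. The leaves create no cycles, and the cuboctahedron is edge-transitive, so the counts give refinement no help.

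**From closed walks to a threshold.** For a connected graph $B$, let $p(B)$ be the length of a shortest closed walk using every edge. Define
$$\tau_k=\min\{p(B): B\text{ connected},\ \operatorname{tw}(B)>k\}. \tag{1}$$
Clearly $\tau_1=3$. For $k\ge2$, the clique $K_{k+2}$ gives $\tau_k\le\rho_k$.

**Proposition 2** (The first thresholds)**.** *We have $\tau_2=8$ and $\tau_3=10$.*

Appendix A proves both propositions. Cliques do not remain optimal. The line graph of $K_5$ is Eulerian, has 30 edges, and has treewidth seven (Harvey & Wood, 2015). Hence $\tau_6\le30<32=\rho_6$.

## 3 THE EDGE SWEEP

A lower bound on $\tau_k$ must show that every graph with few edges has small width.

**Theorem 3** (Pathwidth per edge)**.** *There is a constant $C$ such that every graph $G$ with $m$ edges satisfies*
$$\operatorname{tw}(G)\le\operatorname{pw}(G)\le0.133\,m+C.$$

**Construction.** We give each edge a standard Gaussian label and process the edges in increasing order. A vertex stays in the bag from its first edge to its last. The labels are built from non-backtracking walks, so that any two edges at a vertex of degree $d\ge2$ have correlation at least
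$$\gamma_d=\frac1{\sqrt{d-1}}+\frac{d-2}{2(d-1)}, \tag{2}$$
up to an arbitrarily small loss. This holds whatever the neighboring degrees and short cycles are. The cost of a vertex is then bounded by a single Gaussian orthant probability. Appendix B gives the proof.

**Other patterns.** Homomorphic images of an $m$-edge pattern have at most $m$ edges. By Theorem 1.1 of Curticapean et al. (2017), its copies in an $n$-vertex graph can therefore be counted in time $m^{O(m)}n^{0.133m+O(1)}$. The corresponding exponent in Gaspers (2026) is $7m/48+o(m)$.

## 4 WHAT THE PROFILES CAN DISTINGUISH

**Dimension and cycle order together.** The numbers $\tau_\ell$ determine the whole ordering of the tests.

**Theorem 4** (Complete comparison)**.** *For $k,\ell\ge1$ and $R,R'\in\{2,3,\dots\}\cup\{\infty\}$,*
$$\mathsf W(k,R)\preceq\mathsf W(\ell,R')\quad\Longleftrightarrow\quad k\le\ell\ \text{ and }\ R\le\max\{R',\tau_\ell-1\}.$$

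Appendix A gives the proof. In dimension $\ell$, lengths below $\tau_\ell$ add nothing, and every further length strictly increases separation power. All lengths together still cannot replace one more dimension. The case $k=\ell=1$ recovers the strict hierarchy in Theorem 4 of Anonymous (2026). Comparing $\mathsf W(1,R)$ with $\mathsf W(k,2)$ gives the exact form of the incomparability theorem.

**Corollary 5** (Exact incomparability threshold)**.** *Let $k\ge2$. If $R<\tau_k$, then $\mathfrak F_R$-labeled color refinement is strictly weaker than $k$-FWL. If $\tau_k\le R\le\infty$, the two are incomparable.*

**Size of the threshold.** Theorem 3 bounds $\tau_k$ from below, and random 6-regular multigraphs bound it from above (Appendix C).

**Theorem 6** (Linear threshold)**.** *For all sufficiently large $k$,*
$$7.5\,k\le\tau_k\le11.25\,k.$$

**Scope of the theory.** These results concern exact counts and stable refinement. They transfer to the RicciMP architecture under the conditions of Theorem 7 of Anonymous (2026). They make no claim about training or prediction.

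## 5 DISCUSSION

Cycle counts first add information to $k$-FWL at order $\tau_k$, and this order lies between $7.5k$ and $11.25k$ for large $k$. We have not determined the leading constant, or whether $\tau_k/k$ converges. Local optimization of the edge order might raise the lower bound. Restricting the first-moment count to locally optimal separators might lower the upper bound.

## A Proofs for the Warm-Up and the Complete Comparison

For edge-labeled graphs and $\ell\ge1$, the following are equivalent (Cai et al., 1992; Hella, 1996):

- $\ell$-FWL does not separate the two graphs.
- They satisfy the same sentences of the counting logic $\mathsf C^{\ell+1}$ with $\ell+1$ variables.
- Duplicator wins the bijective game with $\ell+1$ pebble pairs.

In each round of the game, Spoiler lifts a pair, Duplicator chooses a bijection between the vertex sets, and Spoiler places the pair on a vertex and its image. Duplicator must keep the pebbled map a partial isomorphism. Each value of $4-d_u-d_v$ is definable in $\mathsf C^2$, so we omit this coordinate from now on.

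We also use Möbius inversion (Curticapean et al., 2017, Eq. (2)). For the cycle graph $C_r$,
$$\operatorname{inj}(C_r,G)=\sum_\pi(-1)^{r-|\pi|}\Big(\prod_{b\in\pi}(|b|-1)!\Big)\hom(C_r/\pi,G), \tag{3}$$
where $\pi$ ranges over partitions of $V(C_r)$ into independent sets. The identity remains valid when the images of two adjacent root vertices are prescribed.

### A.1 THE WARM-UP AND THE BASE GRAPHS

*Proof of Proposition 1.* In both graphs, all cuboctahedron edges have one common sequence of cycle counts, and pendant edges lie on no cycle. Partition each graph into leaves, vertices carrying a leaf, and the rest. Each class has six vertices. In both graphs, each cuboctahedron vertex has two neighbors in the second class and two in the third. The partitions are thus stable with identical labeled neighbor counts, so $\mathsf W(1,\infty)$ does not separate the graphs. Exactly one graph has a triangle whose vertices all carry leaves, and this property is expressible in $\mathsf C^3$. □

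**Lemma 7** (Base graphs of every tour length)**.** *For $\ell\ge2$, every graph attaining $\tau_\ell$ in (1) is 3-connected. For $\ell\ge1$ and every integer $r\ge\tau_\ell$, there is a connected graph $B$ of minimum degree at least two such that $\operatorname{tw}(B)>\ell$, $p(B)=r$, and $B-\{u,v\}$ is connected for every edge $uv$.*

*Proof.* For $\ell=1$, take $B=C_r$. Let $\ell\ge2$, and let $B_0$ attain $\tau_\ell$. It has at least four vertices. Note that contracting an edge lowers $p$ by at least one, because a covering walk can omit its steps along that edge.

Suppose that $B_0$ has a minimum vertex cut $T$ with $|T|\le2$. Every component of $B_0-T$ is adjacent to every vertex of $T$. For each component $K$, take $B_0[K\cup T]$ and make $T$ complete. This graph arises by contracting the other components into one vertex of $T$, so it has smaller $p$. Since $B_0$ is a subgraph of the clique-sum of these graphs, one of them has treewidth above $\ell$. This contradicts minimality.

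An optimal tour of $B_0$ uses some edge $ab$ exactly once. Otherwise we could remove one copy of each edge of a cycle from the tour's Eulerian multigraph and obtain a shorter tour. Form $B$ by subdividing $ab$ exactly $r-\tau_\ell$ times. The extended tour gives $p(B)\le r$, and contracting back gives $p(B)\ge r$. Also $\operatorname{tw}(B)\ge\operatorname{tw}(B_0)$.

Finally, delete two adjacent vertices of $B$. Up to subdivision and attached paths, what remains is $B_0$ minus at most two vertices, or $B_0$ minus the edge $ab$. Each of these is connected. □

*Proof of Proposition 2.* For $k\ge2$, a graph attaining $\tau_k$ has at least $k+2$ vertices and, by Lemma 7, minimum degree at least three. The multigraph of its tour has even degrees, hence minimum degree at least four. So $2(k+2)\le\tau_k\le\rho_k$. The two bounds agree for $k=2,3$. □

### A.2 PARITY GRAPHS

We use the construction of Cai et al. (1992) in the form of Roberson (2022), but retain both parities. Let $B$ be connected with minimum degree at least two, and let $E(v)$ be the set of edges at $v$. The graph $X$ has vertices $(v,a)$ with $v\in V(B)$ and $a\in\mathbb F_2^{E(v)}$. Vertices $(u,a)$ and $(v,b)$ are adjacent when $uv\in E(B)$ and $a_{uv}=b_{uv}$.

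Fix $w\in V(B)$, and put $c^0=0$ and $c^1=\mathbf 1_w$ in $\mathbb F_2^{V(B)}$. Call $(v,a)$ *$i$-marked* if $\sum_ea_e=c^i_v$. For $i=0,1$, define three graphs:

- $X_i$ is the subgraph of $X$ induced by the $i$-marked vertices.
- $X_i[t]$ replaces every vertex of $X_i$ by $t$ pairwise nonadjacent twins.
- $Y_i$ is $X$ with a leaf attached to every $i$-marked vertex.

The *fiber* of $v$ consists of the vertices $(v,a)$ present in the graph, with their twins or leaves.

For $z\in\mathbb F_2^{E(B)}$, the shift $\sigma_z(v,a)=(v,a+z|_{E(v)})$ is an automorphism of $X$. It changes the parity at $v$ by $(\partial z)_v=\sum_{e\in E(v)}z_e$. Since $\sum_v(\partial z)_v=0$, no $z$ satisfies $\partial z=\mathbf 1_w$.

The next proof is the standard robber strategy (Dawar & Richerby, 2007), with labels included.

**Lemma 8** (Labels determined by fibers)**.** *Suppose $\operatorname{tw}(B)>\ell$. Let $(G_0,G_1)$ be $(X_0[t],X_1[t])$ or $(Y_0,Y_1)$. Label the edges of both graphs by one common function of the fibers of their endpoints. Then $\ell$-FWL does not separate the labeled graphs.*

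*Proof.* By Seymour & Thomas (1993), we can assign to each $Z\subseteq V(B)$ with $|Z|\le\ell+1$ a component $H(Z)$ of $B-Z$, such that $H(Z')\subseteq H(Z)$ whenever $Z\subseteq Z'$.

If $\partial z=\mathbf 1_w+\mathbf 1_y$, then $\sigma_z$ induces a label-preserving isomorphism between $G_0$ and $G_1$ with the fiber of $y$ deleted. Duplicator keeps the pebbles matched by such a map with $y\in H(Z)$, where $Z$ is the set of base vertices whose fibers contain pebbles. Initially $z=0$ and $y=w$.

Lifting a pair preserves this invariant and leaves $|Z|\le\ell$. For each $v$, choose a path $P_v$ inside $H(Z)$ from $y$ to some $y_v\in H(Z\cup\{v\})$. Duplicator maps the fiber of $v$ by $\sigma_{z_v}$, where $z_v=z+\mathbf 1_{E(P_v)}$. This is a bijection of fibers because $\partial z_v=\mathbf 1_w+\mathbf 1_{y_v}$ and $y_v\ne v$. As $P_v$ avoids $Z$, the shifts $\sigma_{z_v}$ and $\sigma_z$ agree on all pebbled vertices. If Spoiler plays in the fiber of $v$, the invariant therefore holds with $z_v$ and $y_v$. □

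### A.3 THE TWO SEPARATIONS

**Lemma 9** (One more dimension)**.** *For each $\ell\ge1$, some pair is separated by $\mathsf W(\ell+1,2)$ but not by $\mathsf W(\ell,\infty)$.*

*Proof.* Take $Y_0,Y_1$ with $B=K_{\ell+2}$. All cycles of either graph lie in $X$. The shifts act transitively on the edges of $X$ over any fixed edge of $B$. Hence all cycle counts are a common function of the endpoint fibers, and Lemma 8 applies.

In $Y_0$, the vertices $(v,0)$ form an $(\ell+2)$-clique in which each vertex has a neighbor of degree one. Such a clique in $Y_1$ would consist of one 1-marked vertex from each fiber. Their vectors would combine into a $z$ with $\partial z=\mathbf 1_w$, which is impossible. The existence of such a clique is expressible in $\mathsf C^{\ell+2}$. □

**Lemma 10** (One more cycle length)**.** *For each $\ell\ge1$ and each integer $r\ge\tau_\ell$, some pair is separated by $\mathsf W(1,r)$ but not by $\mathsf W(\ell,r-1)$.*

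*Proof.* Take $B$ from Lemma 7 and let $G_i=X_i[t]$, with $t$ chosen below.

**Counts are constant over a base edge.** Two edges of $X_i$ over $uv$ differ by a shift $z$ supported on $E(u)\cup E(v)$ with $(\partial z)_u=(\partial z)_v=0$. The support of $\partial z$ is an even subset of the connected graph $B-\{u,v\}$. Adding paths in that graph makes $\partial z=0$ without changing $z$ on $E(u)\cup E(v)$. The resulting shift is an automorphism of $X_i$. Together with permutations of twins, these shifts act transitively on the edges of $G_i$ over $uv$. There are $t^22^{d_u+d_v-3}$ such edges for either $i$, with degrees taken in $B$.

**Shorter counts agree.** Let $s<r$. An $s$-cycle of $G_i$ projects to a closed walk in $B$. Its edge set $D$ misses some edge $f$, because $s<p(B)$. Choose an endpoint $y$ of $f$ and a vector $z$ with $\partial z=\mathbf 1_w+\mathbf 1_y$. Apply $\sigma_z$, and then flip the $f$-coordinate in the fiber of $y$ only. This is a fiber-preserving isomorphism between $G_0$ and $G_1$ with the edges over $f$ deleted. It therefore matches the $s$-cycles that project onto $D$.

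Summing over $D$ shows that the total of $C_s(e)$ over all edges $e$ above $uv$ is the same in both graphs. By the previous step, the individual values agree too. Lemma 8 now shows that $\mathsf W(\ell,r-1)$ does not separate the pair, for any $t$.

**The $r$-cycle totals differ.** Put $\Delta(Q)=\hom(Q,X_0)-\hom(Q,X_1)$. As in Roberson (2022), the lifts to $X_i$ of a homomorphism $Q\to B$ are the solutions of a linear system over $\mathbb F_2$. The two systems have the same matrix, and the system for $X_0$ is homogeneous. Thus $\Delta(Q)\ge0$. The identity of $B$ lifts to $X_0$ but not to $X_1$, so $\Delta(B)>0$.

By (3),
$$\operatorname{inj}(C_r,G_0)-\operatorname{inj}(C_r,G_1)=\sum_\pi(-1)^{r-|\pi|}\Big(\prod_{b\in\pi}(|b|-1)!\Big)\Delta(C_r/\pi)\,t^{|\pi|}.$$
Terms with the same power of $t$ have the same sign. An optimal tour exhibits $B$ as a quotient $C_r/\pi$, so this polynomial in $t$ is nonzero. Choose a positive integer $t$ that is not a root. Then $\sum_eC_r(e)=\operatorname{inj}(C_r,G_i)/2$ differs between the graphs, and one round of $\mathsf W(1,r)$ detects this. □

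### A.4 COMPLETING THE COMPARISON

*Proof of Theorem 4.* If $k>\ell$, Lemma 9 refutes the comparison. If $R>\max\{R',\tau_\ell-1\}$, Lemma 10 refutes it with $r=\max\{R'+1,\tau_\ell\}$.

For the converse, we use the following fact (Dvořák, 2010). Suppose that a rooted graph has a tree decomposition of width at most $\ell$ with all roots in one bag. Then each value of its rooted homomorphism count is definable by a $\mathsf C^{\ell+1}$ formula in the images of the roots.

Let $3\le r<\tau_\ell$, and root $C_r$ at two adjacent vertices. Then $C_r(uv)$ is the number of injective homomorphisms that send the roots to $u$ and $v$. Every quotient in (3) has a covering closed walk of length $r$, so it has treewidth at most $\ell$. Its roots are adjacent and hence share a bag.

On any two given graphs, these counts take finitely many values. Each value of $C_r(uv)$ is therefore defined on both graphs by one $\mathsf C^{\ell+1}$ formula. Now let $k\le\ell$ and $R\le\max\{R',\tau_\ell-1\}$. Substituting these formulas turns a separating $\mathsf C^{k+1}$ sentence over $\mathfrak F_R$ into a separating $\mathsf C^{\ell+1}$ sentence over $\mathfrak F_{R'}$. □

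## B Proof of the Pathwidth Bound

We construct the labels, bound the probability that a vertex straddles a threshold, and then pass to a path decomposition.

**Lemma 11** (Edge labels)**.** *For every graph and every integer $L\ge2$, there are jointly Gaussian standard normal variables $(\xi_e)_{e\in E}$ such that distinct edges $e,f$ at a vertex of degree $d$ satisfy*
$$\operatorname{Cov}(\xi_e,\xi_f)\ge(1-1/L)\gamma_d.$$
*Each $\xi_e$ is a linear combination of independent standard normals $Z_b$, indexed by directed edges $b$ within distance $L$ of $e$.*

*Proof.* Consider the walk on directed edges that moves from $u\to v$ to a uniformly random $v\to x$ with $x\ne u$. If $d_v=1$, it moves to $v\to u$. Let $\mu^j_{u\to v}$ be its distribution after $j$ steps. Define
$$\nu_{uv}=\frac1{2L}\sum_{j=0}^{L-1}\big(\mu^j_{u\to v}+\mu^j_{v\to u}\big),\qquad \xi_e=\sum_b\sqrt{\nu_e(b)}\,Z_b.$$
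Each $\nu_e$ is a probability distribution, so $\xi_e$ has variance one.

Let $v$ have neighbors $u_1,\dots,u_d$ with $d\ge2$. The measure $\lambda_h=\frac1L\sum_{j=0}^{L-2}\mu^j_{v\to u_h}$ has mass $1-1/L$. Since $\mu^{j+1}_{u_i\to v}=\frac1{d-1}\sum_{h\ne i}\mu^j_{v\to u_h}$, we have pointwise
$$\nu_{vu_i}\ge\sum_{h=1}^dq_{ih}\lambda_h,\qquad q_{ii}=\frac12,\quad q_{ih}=\frac1{2(d-1)}\ \ (h\ne i).$$
For $i\ne i'$, Cauchy–Schwarz at each $b$ gives
$$\operatorname{Cov}(\xi_{vu_i},\xi_{vu_{i'}})=\sum_b\sqrt{\nu_{vu_i}(b)\,\nu_{vu_{i'}}(b)}\ \ge\ \sum_b\sum_h\sqrt{q_{ih}q_{i'h}}\,\lambda_h(b)=(1-1/L)\gamma_d.\qquad□$$

For $\gamma\in[0,1]$, let $P_d(\gamma)$ be the probability that $d$ jointly Gaussian standard normals with common correlation $\gamma$ are all positive. This function is continuous, with $P_d(0)=2^{-d}$ and $P_d(1)=1/2$ for $d\ge1$.

**Lemma 12** (Straddling a threshold)**.** *Let $\xi_1,\dots,\xi_d$ be jointly Gaussian standard normals whose correlations are all at least $\gamma\in[0,1)$. For every real $t$,*
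$$\Pr[\min_i\xi_i\le t<\max_i\xi_i]\le1-2P_d(\gamma).$$

*Proof.* The probability equals $1-\Pr[\text{all }\xi_i\le t]-\Pr[\text{all }\xi_i>t]$. By Slepian's inequality (Slepian, 1962), both subtracted terms are nondecreasing in the correlations. We may therefore assume that all correlations equal $\gamma$.

The variables $\xi_i-\gamma\xi_1$ for $i\ge2$ form a centered Gaussian vector independent of $\xi_1$. Let $A(x)$ be the probability that all of them are at most $x$, and let $\varphi$ be the standard normal density. The derivative of the straddling probability in $t$ is
$$d\,\varphi(t)\big[A(-(1-\gamma)t)-A((1-\gamma)t)\big].$$
Since $A$ is nondecreasing, the maximum occurs at $t=0$. □

**Lemma 13** (Cost of a vertex)**.** *For $2\le d\le7$, the number $\beta_d=1-2P_d(\gamma_d)$ is less than $0.1329\,d/2$.*

*Proof.* Since $\gamma_2=1$, we have $\beta_2=0$. Conditioning two coordinates to be zero leaves correlation $\gamma/(1+2\gamma)$ among the others. With $P_0=1$ and $P_1=1/2$, the identity of Plackett (1954) therefore reads
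$$P_d'(\gamma)=\frac{d(d-1)}{4\pi\sqrt{1-\gamma^2}}\,P_{d-2}\Big(\frac{\gamma}{1+2\gamma}\Big). \tag{4}$$
Put $\theta_d=\arccos\gamma_d$. Integrating from $\gamma_d$ to $1$ gives
$$\beta_d=\frac{d(d-1)}{2\pi}\int_0^{\theta_d}P_{d-2}\Big(\frac{\cos\theta}{1+2\cos\theta}\Big)\,d\theta\ \le\ \frac{d(d-1)}{2\pi}\,\theta_d\,P_{d-2}(1/3). \tag{5}$$

Let $\alpha=\arcsin(1/3)<0.33984$. Integrating (4) from $0$ gives
$$P_2(\tfrac13)=\frac14+\frac\alpha{2\pi},\qquad P_3(\tfrac13)=\frac18+\frac{3\alpha}{4\pi},$$
$$P_4(\tfrac13)=\frac1{16}+\frac{3\alpha}{4\pi}+\frac{3J}{2\pi^2},\qquad P_5(\tfrac13)=\frac1{32}+\frac{5\alpha}{8\pi}+\frac{15J}{4\pi^2},$$
where
$$J=\int_0^{1/3}\frac{\arcsin(x/(1+2x))}{\sqrt{1-x^2}}\,dx\le1.01\cdot1.061\cdot\Big(\frac16-\frac14\ln\frac53\Big)<0.042.$$
Here we used $\arcsin u\le1.01u$ on $[0,1/5]$ and $(1-x^2)^{-1/2}\le1.061$ on $[0,1/3]$. These values yield the following table.

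| $d$ | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|
| $\theta_d\le$ | 0.294 | 0.426 | 0.506 | 0.5601 | 0.601 |
| $P_{d-2}(1/3)\le$ | 0.5 | 0.305 | 0.2062 | 0.1501 | 0.115 |
| $\beta_d\le$ | 0.141 | 0.249 | 0.3322 | 0.398 | 0.463 |
| $0.1329\,d/2$ | 0.19935 | 0.2658 | 0.33225 | 0.3987 | 0.46515 |

For $d\ne6$, the bound on $\beta_d$ is the inequality in (5). For $d=6$, we use the integral. Equation (4) gives $P_4'\ge3/(4\pi)$, and
$$\frac13-\frac{\cos\theta}{1+2\cos\theta}\ge\frac{1-\cos\theta}9\qquad(0\le\theta\le\theta_6).$$
Also $\theta_6>0.56$, so $\theta_6-\sin\theta_6>0.0288$. Hence
$$\beta_6\le\frac{15}\pi\Big(0.1501\cdot0.5601-\frac{0.0288}{12\pi}\Big)<0.398.\qquad□$$

*Proof of Theorem 3.* Deleting a vertex of degree at least eight lowers pathwidth by at most one and lowers $0.133m$ by more than one. Isolated vertices can be given their own bags. It therefore suffices to treat graphs with all degrees in $\{1,\dots,7\}$.

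By Lemma 13 and continuity, fix $L$ such that
$$1-2P_d\big((1-1/L)\gamma_d\big)\le0.1329\,d/2\qquad(2\le d\le7).$$
Take the labels of Lemma 11 and list the edges as $e_1,\dots,e_m$ in nondecreasing label order. Put $v$ in bag $i$ if it has an incident edge of index at most $i$ and one of index at least $i$. These bags form a path decomposition.

Let $N=40000$. Choose $-\infty=t_0<t_1<\dots<t_N=\infty$ so that each cell $(t_{j-1},t_j]$ has Gaussian measure $1/N$. Let $M_j$ count the edges with label in cell $j$. Let $D_j$ count the vertices that have both an incident label at most $t_j$ and one above $t_j$.

Suppose that $\xi_{e_i}$ lies in cell $j$. Every vertex of bag $i$ either meets an edge with label in that cell or is counted by $D_j$. The bag thus has at most $D_j+2M_j$ vertices. Vertices of degree one never contribute to $D_j$, so Lemma 12 gives
$$\mathbb E[D_j+2M_j]\le0.1329\sum_v\frac{d_v}2+\frac{2m}N=0.13295\,m.$$

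Each $D_j+2M_j$ is a sum of $O(m)$ bounded variables. Since $L$ is fixed and degrees are bounded, each summand is independent of all but $O(1)$ others. The variance is therefore $O(m)$. By Chebyshev's inequality and a union bound over the $N$ cells, some outcome has all bags of size at most $0.13295m+O(\sqrt m)\le0.133m+C$. □

## C Proof of the Linear Threshold

**Lemma 14** (Even degrees and large treewidth)**.** *For all large $n$, some 6-regular multigraph on $n$ vertices, with loops allowed, has treewidth at least $\lfloor0.267n\rfloor$.*

*Proof.* Put $s=0.267$ and $a_*=(1-s)/2=0.3665$. Give each vertex six half-edges, order all half-edges uniformly at random, and join consecutive pairs.

**Separations.** Every graph has a vertex partition $U_0,U_1,U_2,U_3$ with three properties: $|U_0|\le\operatorname{tw}+1$, each other part has at most $(n-|U_0|)/2$ vertices, and no edge joins two of $U_1,U_2,U_3$ (Robertson & Seymour, 1986; see Gima et al., 2024, Lemma 2.2).

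Suppose that the treewidth is below $\lfloor sn\rfloor$. Move vertices one at a time from a currently largest part among $U_1,U_2,U_3$ into $U_0$, until $|U_0|=\lfloor sn\rfloor$. Throughout, the largest of these three parts exceeds the sum of the other two by at most one. The final proportions $a_i=|U_i|/n$ thus satisfy
$$a_0=s+O(1/n),\qquad a_i\le a_*+O(1/n)\quad(i=1,2,3). \tag{6}$$
We show that the expected number of such separations tends to zero.

**First moment.** Fix a partition. The parts of the ordered half-edges spell a uniformly random word with $6a_in$ letters $i$. The words with no forbidden pair are counted by the coefficient of $\prod_ix_i^{6a_in}$ in $Q^{3n}$, where
$$Q=x_0^2+\sum_{i=1}^3(x_i^2+2x_0x_i).$$
This coefficient is at most $Q^{3n}/\prod_ix_i^{6a_in}$ for any positive $x_i$. An empty part may be given $x_i=0$, with $0\ln0=0$. By Stirling's formula, the expected number of separations with given proportions is at most $n^{O(1)}e^{n\Psi}$, where
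$$\Psi=\sum_{i=0}^3\big(5a_i\ln a_i-6a_i\ln x_i\big)+3\ln Q.$$

Set $x_0=y=0.217$. For $i\ge1$, set $x_i=x(a_i)$, where $x=x(a)\ge0$ solves $x(x+y)=a$. Using $\ln Q\le Q-1$, we obtain
$$\Psi\le h+\sum_{i=1}^3g(a_i)+o(1),$$
with
$$h=5s\ln s-6s\ln y+3y^2-3<-2.1739,\qquad g(a)=5a\ln a-6a\ln x+3(x^2+2xy).$$

**A linear majorant.** We claim that
$$g(a)\le2.96\,a+0.001\qquad(0\le a\le a_*). \tag{7}$$
The function $g$ is continuous, and $g(0)=0$. At the other endpoint, $x(a_*)=0.50653\ldots$ and $g(a_*)<1.0856$, while $2.96a_*=1.08484$. So (7) holds at both endpoints.

In the interior,
$$g'(a)=5+5\ln a-6\ln x=5+5\ln(x+y)-\ln x.$$
As a function of $x$, this decreases on $(0,y/4)$ and increases afterwards. At $x=0.0045$ it is below $2.87$. Hence an interior local maximum of $g(a)-2.96a$ has $x<0.0045$. Its value is
$$g(a)-ag'(a)=xy-2x^2<0.0045\cdot0.217<0.001.$$
This proves (7).

By (6), (7) and uniform continuity of $g$ on $[0,1]$,
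$$\Psi\le-2.1739+2.96\cdot0.733+0.003+o(1)<-0.001$$
for large $n$. There are only polynomially many choices of proportions, so the expected number of separations tends to zero. □

*Proof of Theorem 6.* A graph attaining $\tau_k$ has at most $\tau_k$ edges and treewidth at least $k+1$. Theorem 3 gives $k+1\le0.133\tau_k+C$. Since $1/0.133>7.51$, the lower bound follows for large $k$.

For the upper bound, apply Lemma 14 with $n=\lceil(k+1)/0.267\rceil$. Some component of the multigraph has treewidth above $k$. After its loops are deleted, it is still connected with even degrees, so it has an Euler tour of length at most $3n$. This tour covers every edge of the underlying simple graph. Hence, for large $k$,
$$\tau_k\le3n\le11.24(k+1)+3\le11.25\,k.\qquad□$$
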